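\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bF}{\mathbf{F}}

\title{A short proof of the oracle property of the generalized outcome-adaptive lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized outcome-adaptive lasso (GOAL) uses an outcome regression to choose the covariates of a propensity score. Baldé (2023) derived its oracle property from an epi-convergence argument and a separate local expansion. We give an elementary proof. Because the logistic loss is Lipschitz, one inequality removes the unwanted covariates before anything is known about the convergence of the estimator. The error in the remaining coefficients then satisfies a linear equation, from which asymptotic normality follows. An exact example shows that the limit must be centered at the coefficient of the parsimonious propensity score, which can differ from that of the full one.
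\end{abstract}

\section{Introduction}

Consider a binary treatment $A$, a continuous outcome $Y$ and pretreatment covariates $x=(X_1,\ldots,X_p)^T$, observed as $(a_i,y_i,x_i)$ for $i=1,\ldots,n$. With $\phi(u)=\log(1+e^u)$, the logistic model for the propensity score (PS) reads $P(A=1\mid x)=\phi'(x^T\alpha)$, and its negative log-likelihood is $\ell_n(\alpha)=\sum_{i=1}^n\{\phi(x_i^T\alpha)-a_ix_i^T\alpha\}$. Write $\hat\beta_j$ for the coefficient of $X_j$ in the least squares regression of $Y$ on $(A,x)$. The GOAL estimator of Baldé et al.\ (2023) is
\[
\hat\alpha\in\arg\min_{\alpha}\Big[\ell_n(\alpha)+\lambda_1\sum_{j=1}^p\hat w_j|\alpha_j|+\lambda_2\sum_{j=1}^p\alpha_j^2\Big],
\qquad \hat w_j=|\hat\beta_j|^{-\gamma},
\]
where $\lambda_1>0$ and $\lambda_2\ge0$ depend on $n$, and an infinite weight means the constraint $\alpha_j=0$. Minimizers exist because the criterion is coercive, and any measurable choice is allowed. Taking $\lambda_2=0$ gives the outcome-adaptive lasso (OAL) of Shortreed and Ertefaie (2017).

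The oracle property of GOAL is Theorem 1 of Baldé (2023). Its normality part is obtained there, in the manner of Zou (2006), by expanding a rescaled criterion and invoking epi-convergence. Its selection part requires further expansions. For a mixed-effects version of OAL, Nakashima et al.\ (2026) first construct a root-$n$ consistent local minimizer and then derive both parts. In this paper, we show that the selection part needs neither an expansion nor consistency. Once it is settled, the law of large numbers, the central limit theorem and Slutsky's theorem finish the proof.

\section{Statistical theory}

Number the covariates so that the confounders $\mathcal C$ and the pure outcome predictors $\mathcal P$ form $\cA=\{1,\ldots,p_0\}$. The complement $\cA^c$ consists of the pure treatment predictors $\mathcal I$ and the spurious covariates $\mathcal S$. Let $z$ and $z_i$ be the first $p_0$ coordinates of $x$ and $x_i$. The target of GOAL is the parsimonious PS
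\begin{equation}\label{ps}
P(A=1\mid z)=\phi'(z^T\alpha^*_{\cA}).
\end{equation}
Put $\alpha^*=(\alpha^*_{\cA},0)$ and $\bF(\alpha^*)=E\{\phi''(x^T\alpha^*)xx^T\}$. The leading $p_0\times p_0$ block $\bF_{11}$ is then the Fisher information of the parsimonious PS, as Baldé (2023) stipulates. That paper does not define $\alpha^*$ explicitly. Section 3 shows that the theorem would be false with the coefficient of the full PS in its place, and Remark 1 covers the case where \eqref{ps} is misspecified.

We also record the setting that is used tacitly there. The observations are independent and identically distributed, $p$ is fixed, $E\|x\|<\infty$, and least squares identifies the covariates related to the outcome:
\begin{equation}\label{ols}
\hat\beta_j\to_p\beta_j^*\ne0\quad(j\in\cA),\qquad \sqrt n\,\hat\beta_j=O_p(1)\quad(j\in\cA^c).
\end{equation}
In the original proof, \eqref{ols} enters through $\hat w_j\to_p|\beta_j^*|^{-\gamma}$ on $\cA$ and through weights of order $n^{\gamma/2}$ on $\cA^c$. It holds in the usual linear outcome model, with independent centered errors, finite variances and a nonsingular design. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

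\begin{thm}[Baldé, 2023]
In the setting above, suppose that:
\begin{enumerate}[(C.1)]
\item $\bF(\alpha^*)$ is finite and positive definite;
\item $|\phi'''(x^T\alpha)|\le M_2(x)$ for all $\alpha$ in a ball around $\alpha^*$, where $E\{M_2(x)\,|X_jX_kX_l|\}<\infty$ for $1\le j,k,l\le p_0$;
\item $\gamma>1$, $\lambda_1/\sqrt n\to0$ and $\lambda_1n^{\gamma/2-1}\to\infty$;
\item $\lambda_2/\sqrt n\to0$.
\end{enumerate}
Then GOAL has the two oracle properties:
\begin{enumerate}
\item Selection consistency: $P(\hat\alpha_j=0\text{ for all }j\in\mathcal I\cup\mathcal S)\to1$;
\item Asymptotic normality: $\sqrt n(\hat\alpha_{\cA}-\alpha^*_{\cA})\to_d N(0,\bF_{11}^{-1})$.
\end{enumerate}
\end{thm}

Our (C.2) is only a part of the original condition. The latter is imposed at every parameter value and includes an integrable bound $M_1$, which the original proof applies to the Hessian $\phi''(x^T\alpha)xx^T$. We do not use $M_1$. At $\alpha=0$ such a bound gives finite variances, which is more than the finite means needed here.

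\textbf{Proof of Theorem 1.}
Weighing the penalty against a change of order $n$ in the likelihood is the idea of Shortreed and Ertefaie (2017) and Baldé (2023). We carry it out with a crude safe screening rule, in the sense of El Ghaoui et al.\ (2010). For normality we use the classical linearization of the score equation. The negligibility of the penalty in that equation also appears in Nakashima et al.\ (2026, Proposition 2), and our lower bound on the Hessian is a variant of the convexity arguments of Hjort and Pollard (1993) and Bach (2010). No result of these papers is used.

We begin with selection. For $a\in\{0,1\}$, the derivative of $u\mapsto\phi(u)-au$ lies in $(-1,1)$. At any $\alpha$, therefore, resetting $\alpha_j$ to zero raises $\ell_n$ by at most $|\alpha_j|\sum_i|x_{ij}|$, while it lowers the penalty by at least $\lambda_1\hat w_j|\alpha_j|$. Hence
\begin{equation}\label{screen}
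\lambda_1\hat w_j>\sum_{i=1}^n|x_{ij}|\quad\Longrightarrow\quad\hat\alpha_j=0 .
\end{equation}
For each of the finitely many $j\in\cA^c$ we have $n^{-1}\sum_i|x_{ij}|=O_p(1)$, whereas \eqref{ols} and (C.3) give
\[
n^{-1}\lambda_1\hat w_j=\lambda_1n^{\gamma/2-1}\,|\sqrt n\,\hat\beta_j|^{-\gamma}\to_p\infty .
\]
This proves part 1.

We turn to normality. Write $\theta=\alpha^*_{\cA}$ and $\Delta=\hat\alpha_{\cA}-\theta$. Optimality in coordinate $j\in\cA$ gives $|\partial_j\ell_n(\hat\alpha)+2\lambda_2\hat\alpha_j|\le\lambda_1\hat w_j$, and this bound is $o_p(\sqrt n)$ by \eqref{ols} and (C.3). By part 1, it follows that
\begin{equation}\label{score}
\sum_{i=1}^n\{\phi'(z_i^T(\theta+\Delta))-a_i\}z_i+2\lambda_2(\theta+\Delta)=o_p(\sqrt n).
\end{equation}
Define
\[
h_i=\int_0^1\phi''(z_i^T(\theta+s\Delta))\,ds,\qquad
H_n=\frac1n\sum_{i=1}^nh_iz_iz_i^T+\frac{2\lambda_2}{n}I .
\]
Since $\phi'(z_i^T(\theta+\Delta))=\phi'(z_i^T\theta)+h_iz_i^T\Delta$, and $\lambda_2\theta=o(\sqrt n)$ by (C.4), Equation \eqref{score} becomes
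\begin{equation}\label{linear}
H_n\sqrt n\,\Delta=\frac1{\sqrt n}\sum_{i=1}^n\{a_i-\phi'(z_i^T\theta)\}z_i+o_p(1)\;\to_d\;N(0,\bF_{11}).
\end{equation}
The convergence is the central limit theorem: by \eqref{ps} and $\phi''=\phi'(1-\phi')$, the summands have mean zero and covariance $\bF_{11}$. It remains to show that $H_n\to_p\bF_{11}$.

Let $c(z)=\min_{\|t-\theta\|\le1}\phi''(z^Tt)$. As $0<c(z)\le\phi''(z^T\theta)$, condition (C.1) makes $E\{c(z)zz^T\}$ finite and positive definite. By the law of large numbers, the least eigenvalue $\kappa_n$ of $n^{-1}\sum_ic(z_i)z_iz_i^T$ tends to a positive constant. Keeping only $0\le s\le1/(1+\|\Delta\|)$ in the integral defining $h_i$ gives $h_i\ge c(z_i)/(1+\|\Delta\|)$. All eigenvalues of the symmetric matrix $H_n$ are thus at least $\kappa_n/(1+\|\Delta\|)$, and by \eqref{linear},
\[
\kappa_n\frac{\|\Delta\|}{1+\|\Delta\|}\le\|H_n\Delta\|\to_p0 .
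\]
Hence $\Delta\to_p0$. With probability tending to one, (C.2) now gives $|h_i-\phi''(z_i^T\theta)|\le M_2(x_i)\|z_i\|\|\Delta\|$ for all $i$. Since (C.2) also gives $E\{M_2(x)\|z\|^3\}<\infty$,
\[
\Big\|H_n-\frac1n\sum_{i=1}^n\phi''(z_i^T\theta)z_iz_i^T\Big\|
\le\frac{\|\Delta\|}{n}\sum_{i=1}^nM_2(x_i)\|z_i\|^3+\frac{2\lambda_2}{n}\to_p0 .
\]
So $H_n\to_p\bF_{11}$ by the law of large numbers, and Slutsky's theorem applied to \eqref{linear} proves part 2. \qed

\begin{rem}
Averaging a logistic PS over the covariates in $\mathcal I$ need not give a logistic PS, so \eqref{ps} can fail. The same proof covers this case, because \eqref{ps} was used only to compute the mean and covariance in \eqref{linear}. Define $\theta=\alpha^*_{\cA}$ instead by $E[\{A-\phi'(z^T\theta)\}z]=0$, and suppose that $K=E[\{A-\phi'(z^T\theta)\}^2zz^T]$ is finite. Under the other assumptions of Theorem 1, part 1 is unchanged and
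\[
\sqrt n(\hat\alpha_{\cA}-\alpha^*_{\cA})\to_dN(0,\bF_{11}^{-1}K\bF_{11}^{-1}).
\]
This is the sandwich covariance of White (1982). It equals $\bF_{11}^{-1}$ exactly when $K=\bF_{11}$.

Such a $\theta$ exists whenever $\pi=P(A=1\mid x)$ lies in $(0,1)$ and the coordinates of $z$ are linearly independent. Indeed, the differentiable function $t\mapsto E\{\phi(z^Tt)-Az^Tt\}$ is at least $E\{\min(\pi,1-\pi)|z^Tt|\}$. It is therefore coercive, and its gradient vanishes at a minimizer.
\end{rem}

\section{Numerical example}

This section illustrates the meaning of $\alpha^*$ in a model where the limit can be computed exactly. Take $X_1$ and $X_2$ independent and uniform on $\{-1,1\}$, and let
\[
P(A=1\mid x)=\phi'\big((X_1+X_2)\log3\big),\qquad Y=X_1+\epsilon,
\]
with $\epsilon\sim N(0,1)$ independent of $(A,x)$. Then $X_1$ is a confounder and $X_2$ is a pure treatment predictor. The regressors $A,X_1,X_2$ are bounded and linearly independent, so \eqref{ols} holds. Condition (C.2) holds with $M_2=1$, and the choice $\gamma=3$, $\lambda_1=\lambda_2=n^{1/4}$ satisfies (C.3) and (C.4).

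Averaging over $X_2$ gives
\[
P(A=1\mid X_1=1)=\tfrac12\big(\tfrac9{10}+\tfrac12\big)=\tfrac7{10},\qquad P(A=1\mid X_1=-1)=\tfrac3{10}.
\]
Thus \eqref{ps} holds with $\alpha_1^*=\log(7/3)$, and $\bF(\alpha^*)=0.21\,I$. Theorem 1 yields
\[
P(\hat\alpha_2=0)\to1,\qquad\sqrt n\{\hat\alpha_1-\log(7/3)\}\to_dN(0,100/21).
\]
The coefficient $(\log3,\log3)$ of the full PS also satisfies (C.1) and (C.2), since its information matrix has diagonal entries $0.17$ and off-diagonal entries $-0.08$. However, the limit just found implies $\sqrt n(\hat\alpha_1-\log3)\to_p-\infty$. Part 2 of the theorem therefore cannot be centered at the coefficient of the full PS in general. The two centerings agree when the full PS has zero coefficients on $\cA^c$.

\section{Discussion}

We proved the oracle property of GOAL, and with it that of OAL, from the rule \eqref{screen} and the identity \eqref{linear}. The simplification comes from the strength of (C.3). On $\cA^c$ it makes the slope of the penalty exceed the largest slope that the negative log-likelihood has anywhere. Selection can therefore be settled first, for every minimizer and without separating $\mathcal I$ from $\mathcal S$. After that the diverging weights play no role, so neither a limiting criterion nor an epi-convergence theorem is needed.

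The original proof also takes $\alpha_j^*\ne0$ for every $j\in\cA$. Ours does not, which matters because a pure outcome predictor may have PS coefficient zero. Like the original theorem, the result concerns fixed $p$; it makes no claim about the growing dimensions used in the simulations of Baldé (2023).

\section*{References}

Bach, F., 2010. Self-concordant analysis for logistic regression. Electronic Journal of Statistics 4, 384--414.

Baldé, I., 2023. The oracle property of the generalized outcome adaptive lasso. arXiv:2310.00250. (Journal version: Statistics and Probability Letters, 2025, 110379. Our comparisons refer to the arXiv text.)

Baldé, I., Yang, A. Y., Lefebvre, G., 2023. Reader reaction to ``Outcome-adaptive lasso: Variable selection for causal inference'' by Shortreed and Ertefaie (2017). Biometrics 79(1), 514--520.

El Ghaoui, L., Viallon, V., Rabbani, T., 2010. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.

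Hjort, N. L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Nakashima, S., Okazaki, A., Kawano, S., 2026. Outcome-adaptive lasso with a mixed-effects model under partial interference. arXiv:2608.16365.

Shortreed, S. M., Ertefaie, A., 2017. Outcome-adaptive lasso: Variable selection for causal inference. Biometrics 73(4), 1111--1122.

White, H., 1982. Maximum likelihood estimation of misspecified models. Econometrica 50(1), 1--25.

Zou, H., 2006. The adaptive lasso and its oracle properties. Journal of the American Statistical Association 101, 1418--1429.

\end{document}
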